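# FAST LEARNING BEYOND FINITE CLASSES: A MAJORIZING-MEASURE MINIMAX LAW UNDER HEAVY-TAILED INCREMENTS AND POWER GROWTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sharp fast rates for relative losses with infinite variance are known for finite classes. We determine how they depend on the geometry of a general class. Let the hypotheses form a totally bounded metric space $(\mathcal F,d)$, known to the learner, and suppose that

$$\|\ell_f-\ell_g\|_q\le L\,d(f,g),\qquad \Delta_f\ge\lambda\, d(f,f^\star)^m,\qquad 1<q\le2,\quad m>1 .$$

We prove that the minimax excess risk over all such losses is the fixed point of a majorizing-measure integral. The upper and lower bounds hold for every such space, every sample size and every failure probability $\delta\le1/16$. They differ only by multiplying $L$ by a constant that depends on $m$. The lower bound requires $\lambda\,\mathrm{diam}(\mathcal F)^{m-1}\le c_mL$, which up to the constant is necessary for the model to be nonempty. One selector attains the upper bound without knowing $q$, $L$, $\lambda$ or $m$.

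Generic chaining is therefore a cost for every learner, and covering numbers do not determine the minimax rate. The law extends to general law-invariant tail norms. For sufficiently separated symmetric two-component Student-$t_\nu$ mixtures with $1<\nu<2$, it gives relative distortion of order at most $n^{-2(\nu-1)/\nu}$ over a full continuous class of bounded two-point codebooks.

## 1 Introduction

Anonymous (2027) considers $M$ hypotheses whose centered relative losses satisfy the fractional Bernstein condition $\mathbb E|Z_f|^q\le B\Delta_f^\gamma$. That paper proves that the worst-case excess risk is of order

$$B^{1/(q-\gamma)}\left(\frac{\log(M/\delta)}{n}\right)^{\frac{q-1}{q-\gamma}}. \tag{1.1}$$

It derives the condition from regularity of loss increments and growth of the risk, and it leaves infinite classes open. *Under these two primitive conditions, which property of a class determines its minimax rate?*

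We give a formula. For a finite set $S\subseteq\mathcal F$, put

$$\Gamma(S)=\inf_\mu\max_{f\in S}\int_0^{\mathrm{diam}\,S}\min\left\{1,\frac1n\log\frac1{\delta\,\mu(B(f,r))}\right\}^{\frac{q-1}q}dr,$$

where $\mu$ ranges over probability measures on $S$. Let

$$\mathcal E(L)=\sup\{L\Gamma(S):\ L\Gamma(S)\ge\lambda\,(\mathrm{diam}\,S)^m\}.$$

Under the assumptions in the abstract, the minimax excess risk $\mathfrak R$ at confidence $1-\delta$ satisfies

$$\mathcal E(cL)\le\mathfrak R\le\mathcal E(CL), \tag{1.2}$$

where $c$ and $C$ depend only on $m$. Thus the hardest part of a class is its most complex subset on which noise outweighs risk growth.

**Why a new lower bound?** Chaining bounds add contributions from all scales, whereas a packing argument uses one scale. In several classical problems the single-scale bound is the true rate, and chaining only describes a particular estimator. Here every learner pays for the whole sum.

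**Statistical picture.** Put $\gamma=q/m$, and suppose that the entropy at scale $r$ is of order $r^{-p}$. For $p<q/(q-1)$, the exponent in (1.1) becomes

$$\beta(q,\gamma,p)=\frac{q-1}{q-\gamma+\gamma p(q-1)/q}. \tag{1.3}$$

For $p>q/(q-1)$ the exponent is $1/p$, and neither tails nor growth affect it. At the boundary, two classes with the same entropy can have different rates.

**Proof strategy.** The upper bound compares two hypotheses by a chain of robust estimates inside a ball matched to their distance. The lower bound extracts a tree from the class and hides an independent signal at every node, including nodes far from the optimum. Fine scales then reveal nothing about coarse ones, so the errors at different scales add.

**Contributions.**

1. We prove (1.2) for every totally bounded class and every tail norm in the sense of Definition 2.1. The lower bound is a worst case over the losses satisfying the two conditions.
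2. We construct a selector that needs no noise level or growth parameters and, among $L^q$ norms, no moment order. We show that it must know the metric.
3. We derive (1.3). We also extend the Student-$t$ quantization bound of Anonymous (2027) from a local finite dictionary to the whole bounded codebook space, at the endpoint exponent.

## 2 Relative Risk and Majorizing-Measure Geometry

The learner observes $(\ell_f(Z_i))_{f\in\mathcal F}$ for i.i.d. $Z_1,\dots,Z_n\sim P$. Equivalently, the loss class is the fixed class of coordinate maps on $\mathbb R^{\mathcal F}$, and only $P$ varies. Individual losses need not be integrable.

Throughout, $(\mathcal F,d)$ is totally bounded, balls are closed, $n\ge1$, $0<\delta\le1/16$, $L>0$, $\lambda\ge0$ and $m>1$. We write $\alpha=(q-1)/q$.

**Definition 2.1 (Tail norm).** A *tail norm* is a norm $\|\cdot\|$, possibly infinite, on the random variables of an atomless probability space. It depends only on the law of $|X|$, and satisfies $\mathbb E|X|\le\|X\|$ and $\|1\|=1$. Its *weight* is

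$$w(x)=\sup\{\mathbb E[YH]:\ Y\ge0,\ \|Y\|\le1,\ 0\le H\le1,\ \mathbb EH^2\le x\}.$$

The weight measures how far a mean can be moved at information cost $x$ per observation.

**Lemma 2.2 (Weights).** *The function $w$ is nondecreasing and subadditive, with $w(0)=0$. It satisfies $\min\{1,\sqrt x\}\le w(x)\le1$, and $w(kx)\le\sqrt k\,w(x)$ for $k\ge1$. For $0<x\le1$:*

- *The $L^q$ norm has $w(x)=x^\alpha$ if $1<q\le2$, and $w(x)=\sqrt x$ if $2\le q\le\infty$.*
- *The weak-$L^\nu$ norm $\sup_E\mathbb P(E)^{1/\nu-1}\mathbb E|X|\mathbf 1_E$ has $w(x)\asymp_\nu x^{1-1/\nu}$ if $1<\nu<2$, and $w(x)\lesssim\sqrt{x\log(e/x)}$ if $\nu=2$.*

**Definition 2.3 (Model).** Let $\mathcal P$ consist of the laws for which

$$\|\ell_f-\ell_g\|\le L\,d(f,g)\qquad(f,g\in\mathcal F), \tag{2.1}$$

and for which some $f^\star\in\mathcal F$ satisfies

$$\Delta_f:=P(\ell_f-\ell_{f^\star})\ge\lambda\,d(f,f^\star)^m\qquad(f\in\mathcal F). \tag{2.2}$$

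The *minimax excess risk* $\mathfrak R$ is the infimum of those $\varepsilon$ for which some learner has $P^n(\Delta_{\widehat f}>\varepsilon)\le\delta$ for all $P\in\mathcal P$.

For the $L^q$ norm and $\lambda>0$, these are the conditions of Anonymous (2027, Proposition 4.5). They imply the fractional Bernstein inequality with $\gamma=q/m$ and $B=(2L)^q\lambda^{-q/m}$. Hölder increments of order $a\le1$ are covered by using the metric $d^a$. The $L^\infty$ norm gives the classical model of Lipschitz losses.

**Definition 2.4 (Critical value).** For a probability measure $\mu$ on a finite set $S\subseteq\mathcal F$, let

$$I_\delta(S,\mu)=\max_{f\in S}\int_0^{\mathrm{diam}\,S}w\left(\frac1n\log\frac1{\delta\,\mu(B(f,r))}\right)dr,\qquad \Gamma(S)=\inf_\mu I_\delta(S,\mu),$$

with $w(\infty)=1$. The *critical value* is

$$\mathcal E(L)=\sup\{L\Gamma(S):\ S\subseteq\mathcal F\text{ finite},\ L\Gamma(S)\ge\lambda(\mathrm{diam}\,S)^m\}.$$

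Its local version $\mathcal E_f(L)$ uses only sets containing $f$. Singletons always qualify, with value zero.

## 3 Sharp Minimax Theory for Metric Classes

First let $\mathcal F$ be finite. Given $S$, $\mu$ and a failure level, Appendix B.1 constructs an estimate $\widehat R:S\to\mathbb R$ of relative risk by adding median-of-means estimates along chains. We use many such estimates.

For each $r\in2^{\mathbb Z}$, take a maximal set $N_r\subseteq\mathcal F$ with pairwise distances greater than $r$. For $c\in N_r$, put

$$S_{r,c}=B(c,4r),\qquad k_{r,c}=|N_r\cap S_{r,c}|.$$

Choose $\mu$ with $I_\delta(S_{r,c},\mu)\le6\Gamma(S_{r,c})$. Let $\widehat R_{r,c}$ be the resulting estimate at failure level $\delta/k_{r,c}$.

For each unordered pair $\{f,g\}$ with $r/2<d(f,g)\le r$, fix $c\in N_r$ such that $f,g\in B(c,2r)$. Set $\widehat D(f,f)=0$ and

$$\widehat D(f,g)=\widehat R_{r,c}(f)-\widehat R_{r,c}(g),\qquad \widehat f\in\operatorname*{argmin}_f\max_g\widehat D(f,g). \tag{3.1}$$

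**Theorem 3.1 (Upper bound).** *There is $C=C(m)$ with the following properties.*

*(a) Let $\mathcal F$ be finite and assume (2.1). Suppose that $f_0\in\mathcal F$ and $\zeta\ge0$ satisfy $P(\ell_f-\ell_{f_0})\ge\lambda d(f,f_0)^m-\zeta$ for all $f$. Then, with probability at least $1-\delta$,*

$$P(\ell_{\widehat f}-\ell_{f_0})\le\mathcal E_{f_0}(CL)+2\zeta .$$

*(b) Let $\mathcal F$ be totally bounded and $P\in\mathcal P$. For any $\tau>0$, the selector run on a finite $\tau$-net satisfies $\Delta_{\widehat f}\le\mathcal E(CL)+3L\tau$ with probability at least $1-\delta$.*

*(c) The selector does not use $L$, $\lambda$ or $m$. Its measures can be chosen so that (a) and (b) hold for every $L^q$ norm, $1<q\le2$, with the same selector.*

**Proof idea.** Only balls near $f_0$ matter, and their number at each scale is controlled by their own complexity. A union bound over scales would introduce an extra logarithmic term. Instead we bound the *expected overshoot* of each chain. After division by the risk gap at its scale, the overshoot bounds form two geometric series.

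**Theorem 3.2 (Matching lower bound).** *There is $c=c(m)>0$ with the following property. Assume*

$$\lambda\,(2\,\mathrm{diam}\,\mathcal F)^{m-1}\le L/73. \tag{3.2}$$

*Let $S\subseteq\mathcal F$ be finite, with $|S|\ge2$ and $cL\Gamma(S)\ge\lambda(\mathrm{diam}\,S)^m$. For every possibly randomized learner $\widetilde f$, there is $P\in\mathcal P$ with $f^\star\in S$ such that*

$$P^n\big(\Delta_{\widetilde f}\ge cL\Gamma(S)\big)>\delta .$$

Letting $\tau\downarrow0$ and taking the supremum over $S$ gives the main result.

**Corollary 3.3 (Minimax law).** *For every totally bounded metric space and every tail norm, condition (3.2) implies*

$$\mathcal E(cL)\le\mathfrak R\le\mathcal E(CL),$$

*with constants depending only on $m$. If $\lambda=0$, then $\mathfrak R\asymp L\sup_S\Gamma(S)$ with universal constants.*

**Interpretation.** Since $\Delta_f\le Ld(f,f^\star)$, a nonempty model must have $\lambda(\mathrm{diam}\,\mathcal F/2)^{m-1}\le L$. So (3.2) is a compatibility condition.

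The constants appear inside $\mathcal E$ because the risk can jump from zero to a positive value as $L$ increases, even for two hypotheses. The bounds are also local. Theorem 3.1(a) pays only for sets containing the optimum, and Theorem 3.2 places the hard optima inside the given set.

## 4 Primitive Verification

Let $N(S,r)$ be the least number of balls of radius $r$, centered in $S$, that cover $S$.

**Proposition 4.1 (Entropy bounds).** *For finite $S$,*

$$\Gamma(S)\lesssim\int_0^{\mathrm{diam}\,S}w\left(\frac1n\log\frac{N(S,r)}\delta\right)dr .$$

*If $S$ contains $k$ points at mutual distances greater than $r$, then $\Gamma(S)\ge\frac r2\,w\big(\frac{\log k}n\big)$.*

**Corollary 4.2 (Finite dimension).** *Let $\lambda>0$. Suppose that $N(S,r)\le(3\,\mathrm{diam}\,S/r)^\kappa$ for all finite $S$ and $0<r\le\mathrm{diam}\,S$. Then*

$$\mathfrak R\le\mathcal E(CL)\lesssim_m\left(\frac{L^m}\lambda\right)^{\frac1{m-1}}w\left(\frac{\kappa+\log(1/\delta)}n\right)^{\frac m{m-1}} .$$

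For the $L^q$ norm, this is (1.1) with $\kappa$ in place of $\log M$.

**Corollary 4.3 (Infinite dimension).** *Use the $L^q$ norm, $1<q\le2$. Fix $\mathcal F,L,\lambda,m,\delta$ satisfying (3.2), put $\gamma=q/m$, and let $n\to\infty$.*

*(a) Suppose that $\lambda>0$ and $\log N(\mathcal F,r)\asymp r^{-p}$ as $r\to0$, with $p>0$. Then $\mathfrak R\asymp n^{-\beta(q,\gamma,p)}$ if $p\alpha<1$, and $\mathfrak R\asymp n^{-1/p}$ if $p\alpha>1$.*

*(b) There are two compact spaces, both with entropy of order $r^{-1/\alpha}$, whose minimax rates are $n^{-\alpha}\log n$ and $n^{-\alpha}$ respectively.*

*(c) If $\lambda=0$, then $\mathfrak R=O(n^{-\alpha})$ if and only if*

$$\sup_{S\text{ finite}}\ \inf_\mu\ \max_{f\in S}\int_0^{\mathrm{diam}\,S}\log^\alpha\frac1{\mu(B(f,r))}\,dr<\infty .$$

The quantity in (c) is the majorizing-measure form of Talagrand's functional $\gamma_{q/(q-1)}$. Its finiteness characterizes the spaces on which learning has the same rate as estimating a single mean.

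## 5 Relative Vector Quantization over Continuous Codebooks

Let $X\in\mathbb R^{d_0}$, and write $|\cdot|$ for Euclidean length. Let $\mathcal C_\rho$ be the space of $k$-point codebooks in the ball of radius $\rho$. Its metric $d_{\rm perm}$ is Euclidean distance minimized over permutations, and the loss is $\ell_C(x)=\min_j|x-c_j|^2$. Cancellation of $|x|^2$ gives

$$|\ell_C(x)-\ell_{C'}(x)|\le2(|x|+\rho)\,d_{\rm perm}(C,C')$$

(Anonymous, 2027, Lemma 5.1).

**Corollary 5.1 (All bounded codebooks).** *Use an $L^q$ or weak-$L^\nu$ norm, and let $L=2\big\||X|+\rho\big\|<\infty$. Assume that $\Delta(C)\ge\lambda d_{\rm perm}(C,C^\star)^2$ on $\mathcal C_\rho$, with $\lambda>0$. The selector on a $\tau$-net satisfies, with probability at least $1-\delta$,*

$$\Delta(\widehat C)\lesssim\frac{L^2}\lambda\,w\left(\frac{kd_0+\log(1/\delta)}n\right)^2+L\tau .$$

Now let $X\sim\frac12t_\nu(-ae_1,s^2I)+\frac12t_\nu(ae_1,s^2I)$. As in Anonymous (2027), take $k=2$, $c_a=\mathbb E|X_1|$ and $\rho=2c_a$.

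**Theorem 5.2 (Student-$t$ mixtures at the endpoint).** *Let $1<\nu\le2$, and let $a/s$ exceed a threshold depending on $\nu$ and $d_0$. Then $C^\circ=\{\pm c_ae_1\}$ is the unique relative-risk minimizer in $\mathcal C_\rho$. If $h=\log(1/\delta)\le n$, the selector on a $(\rho/n)$-net satisfies, with probability at least $1-\delta$,*

$$\Delta(\widehat C)\lesssim_{\nu,d_0}a^2\times\begin{cases}(h/n)^{2(\nu-1)/\nu},&\nu<2,\\ (h/n)\log(en/h),&\nu=2.\end{cases}$$

The earlier result required a finite local dictionary containing $C^\circ$, and reached only exponents strictly below $2(\nu-1)/\nu$.

## 6 Two Assumptions That Cannot Be Removed

The finite-class bound (1.1) uses no metric and only centered moments. Neither feature extends to the geometric law.

**Proposition 6.1 (Unknown metric and centered increments).** *Use the $L^q$ norm, $1<q\le2$, with $L=1$, $\lambda=0$ and $\delta=1/16$.*

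*(a) Let $16\le M\le e^n$. There are $M$ isometric metrics on an $M$-point class, each with $\mathfrak R\lesssim n^{-\alpha}$. The union of their models has minimax excess risk*

$$\gtrsim\left(\frac{\log M}{n\log\log M}\right)^\alpha .$$

*(b) Suppose that (2.1) is imposed only on the centered increments $\ell_f-\ell_g-P(\ell_f-\ell_g)$. If $\limsup_{r\to0}\log N(\mathcal F,r)/\log(1/r)=\infty$, then the minimax excess risk is infinite for every $n$.*

## 7 Related Work and Positioning

**Fast rates below two moments.** The primitive conditions, the relative-risk formulation and the min–max form of (3.1) come from Anonymous (2027). Selection by robust comparisons has a longer history (Birgé, 1983; Lugosi & Mendelson, 2020). Sharp infinite-variance rates are also known for mean estimation (Cherapanamjeri et al., 2022) and linear regression (Tajdini et al., 2026). These results concern finite classes or particular finite-dimensional models.

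**Robust chaining.** Adding robust mean estimates along a generic chain, with a metric supplied to the learner, is due to Bartl & Mendelson (2025a,b). The closest upper bound is Mendelson (2026). It gives a local Gaussian-width fixed point for smooth regression losses, assuming $L^4$–$L^2$ equivalence and a known bound on the noise level.

Theorem 3.1 allows arbitrary losses and infinite variance, and needs no known noise level. Theorem 3.2 supplies a converse for each metric space. Mendelson's regression bound also localizes the size of the increments, which our single constant $L$ does not do.

**Minimax characterizations.** Upper bounds through local complexity, and matching lower bounds under regular entropy growth, are classical for bounded losses (Tsybakov, 2004; Koltchinskii, 2006; Massart & Nédélec, 2006). At $q=2$, (1.3) is their exponent. In density estimation under suitable regularity (Birgé, 1983), and in sub-Gaussian regression over convex classes with independent noise (Mendelson, 2017), local entropy determines the rate. Corollary 4.3(b) shows that the model (2.1)–(2.2) behaves differently. To our knowledge, Corollary 3.3 is new even for bounded Lipschitz losses.

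**Majorizing measures.** The relation between majorizing measures and trees is due to Talagrand (1987). Lemma C.1 is his greedy argument (Talagrand, 1992), written for a general weight. Extremal processes under increment conditions are studied by Talagrand (1990), and Zadik (2026) gives a Bayesian interpretation of the Gaussian theorem. Our lower bound adds a statistical experiment on the tree that satisfies growth on the entire space and defeats every learner. The weight $w$ is a two-point modulus in the spirit of Donoho & Liu (1991).

## 8 Discussion, Limitations, and Future Work

The law separates three ingredients. Tails determine the weight, the class determines the measure, and growth determines which subsets count.

The lower bound ranges over all losses compatible with the metric. A particular loss can be easier, and Section 5 proves only upper bounds for quantization. The selector is not claimed to be computationally efficient. Linear growth, growth away from a set of minimizers, and growth in a second metric are not characterized here.

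## A Technical Preliminaries

### A.1 Proof of Lemma 2.2

Monotonicity, $w(0)=0$ and $w\le1$ are immediate. Constant $Y$ and $H$ give the lower bound. Replacing $H$ by $H/\sqrt k$ gives the scaling inequality. Hence $w(x)/x$ is nonincreasing, which implies subadditivity.

For $q\le2$, Hölder's inequality and $H\le1$ give $\mathbb E[YH]\le(\mathbb EH^2)^\alpha$. Equality with $x^\alpha$ holds for $H=\mathbf 1_E$ and $Y=x^{-1/q}\mathbf 1_E$, where $\mathbb P(E)=x$. For $q\ge2$, use Cauchy–Schwarz.

For the weak norm, $\|Y\|\le1$ implies $\mathbb P(Y>u)\le u^{-\nu}$. With $t=x^{-1/\nu}$,

$$\mathbb E[YH]\le x^{1-1/\nu}+\big(x\,\mathbb EY^2\mathbf 1_{Y\le t}\big)^{1/2}.$$

The truncated moment is at most $2t^{2-\nu}/(2-\nu)$ if $\nu<2$, and at most $1+2\log t$ if $\nu=2$. The indicator example gives the lower bound for $\nu<2$. ∎

### A.2 Expected overshoot of the median of means

For $h\ge1$, let $K$ be the least odd integer with $K\ge2h$, so that $3\le K\le4h$. If $K\le n$, let $\widehat m_h(X)$ be the median of $K$ disjoint block means, each of size $\lfloor n/K\rfloor$. If $K>n$ or $h=\infty$, put $\widehat m_h(X)=0$.

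**Lemma A.1.** *If $\|X\|\le\sigma$, then*

$$\mathbb E\big(|\widehat m_h(X)-\mathbb EX|-300\,\sigma\,w(h/n)\big)_+\le300\,\sigma\,w(1/n)\,e^{-h}.$$

*Proof.* Take $\sigma=1$. If $K>n$, the error is at most one and $w(h/n)\ge1/2$, so the left side vanishes.

We first show that a mean of $b$ copies satisfies

$$\mathbb E|\overline X_b-\mathbb EX|\le3w(1/b). \tag{A.1}$$

If $\mathbb P(X\ne0)\le1/b$, the choice $H=\mathbf 1_{X\ne0}$ gives $\mathbb E|X|\le w(1/b)$, which suffices. Otherwise choose $t>0$ such that $H=\min\{1,|X|/t\}$ has $\mathbb EH^2=1/b$. Since $|X|\ge tH$,

$$t/b\le\mathbb E|X|H=\mathbb E|X|\mathbf 1_{|X|>t}+t^{-1}\mathbb EX^2\mathbf 1_{|X|\le t}\le w(1/b).$$

The part of $X$ above $t$ contributes at most $2w(1/b)$ to (A.1). The remaining part contributes at most $(t\,w(1/b)/b)^{1/2}\le w(1/b)$.

Now let $K\le n$. Blocks have size at least $n/(2K)$, so each has expected absolute error at most $s=5w(K/n)$. For $u\ge1$, the median has error greater than $us$ with probability at most $2^Ku^{-K/2}$. Integration gives

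$$\mathbb E\big(|\widehat m_h-\mathbb EX|-4e^2s\big)_+\le s\int_{4e^2}^\infty(4/u)^{K/2}du\le8e^2s\,e^{-K}.$$

Finally, $s\le10w(h/n)$ and $se^{-K}\le5w(1/n)\sqrt Ke^{-K}\le5w(1/n)e^{-h}$. Since $40e^2<300$, the lemma follows. ∎

### A.3 One measure for all moment orders

**Lemma A.2.** *For each finite $S$, there is a measure $\mu$ such that $I_\delta(S,\mu)\le6\Gamma(S)$ for all the weights $\min\{1,x\}^\alpha$, $0<\alpha\le1/2$.*

*Proof.* We may assume $D=\mathrm{diam}\,S>0$. For $0\le\alpha\le1/2$, put

$$J_\alpha(\mu)=\max_f\int_0^D\min\Big\{n,\log\frac1{\delta\mu(B(f,r))}\Big\}^\alpha dr,\qquad G(\alpha)=\inf_\mu J_\alpha(\mu).$$

Thus $J_\alpha=n^\alpha I_\delta$. The base of the power lies in $[1,n]$. Hence $J_\alpha(\mu)$ and $G(\alpha)$ are continuous and nondecreasing in $\alpha$, and $G(0)=D$.

For $i\ge0$, let $\alpha_i$ be the largest exponent with $G(\alpha_i)\le2^iD$. Choose $\mu_i$ with $J_{\alpha_i}(\mu_i)\le2^{i+1}D$, and set $\mu=\sum_i2^{-i-1}\mu_i$.

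Given $\alpha$, take the least $i$ with $G(\alpha)\le2^iD$. Then $\alpha\le\alpha_i$ and $2^iD\le2G(\alpha)$. By subadditivity,

$$J_\alpha(\mu)\le J_\alpha(\mu_i)+(i+1)^\alpha D\le3\cdot2^iD\le6G(\alpha).\qquad∎$$

This proves Theorem 3.1(c), because the selector depends on the weight only through its measures.

## B Proof of the Upper Bound

### B.1 Chaining on one set

**Lemma B.1.** *Let $S$ be finite, with diameter $D$. Let $\mu$ be a probability measure on $S$, and let $\delta'\le1/16$. There is an estimator $\widehat R$, built from $S,d,\mu,\delta'$, such that under (2.1),*

$$\max_{f,g\in S}\big|\widehat R(f)-\widehat R(g)-P(\ell_f-\ell_g)\big|\le C_1L\,I_{\delta'}(S,\mu)+O .$$

*Here $O\ge0$ is random, $\mathbb EO\le C_1L\delta'D\,w(1/n)$, and $C_1$ is universal.*

*Proof.* The case $D=0$ is trivial. Put $r_j=2^{-j}D$. At each level $j\ge0$, choose centers successively. Among points farther than $2r_j$ from all earlier centers, choose one that maximizes $p_j(g)=\mu(B(g,r_j))$.

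The balls of radius $r_j$ around the centers are disjoint, so their masses sum to at most one. Let $\pi_jf$ be the first center within $2r_j$ of $f$. The point $f$ was eligible when that center was chosen, so $p_j(\pi_jf)\ge p_j(f)$. The map $\pi_0$ is constant, and $\pi_J$ is the identity for some $J$.

A link at level $j\ge1$ is a pair $(g,g')=(\pi_{j-1}f,\pi_jf)$. Its length is at most $6r_j$. Estimate $P(\ell_{g'}-\ell_g)$ by $\widehat m_h$, where

$$h=\log\frac1{\delta'\,p_{j-1}(g)\,p_j(g')}\le2\log\frac1{\delta'\mu(B(f,r_j))}.$$

Let $\widehat R(f)$ be the sum of these estimates for $j\le J$. It estimates $P(\ell_f-\ell_{\pi_0f})$.

Give each link the error allowance $1800Lr_jw(h/n)$. Comparison with the integral over $[r_{j+1},r_j]$ shows that the allowances along any chain sum to $O(LI_{\delta'}(S,\mu))$.

Let $O$ be twice the sum, over all distinct links, of the positive part of the absolute error minus the allowance. At each level, $\sum e^{-h}\le\delta'$. Lemma A.1 therefore gives $\mathbb EO\le3600L\delta'w(1/n)\sum_{j\ge1}r_j$. ∎

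### B.2 Control against the anchor

Assume the setting of Theorem 3.1(a), and write $D_f=P(\ell_f-\ell_{f_0})$. Call a dyadic scale $r$ *occupied* if $r/2<d(f,f_0)\le r$ for some $f$.

The set $S=S_{r,c}$ used for such a pair contains $f_0$ and has diameter at most $8r$. Its $k=k_{r,c}$ net points have disjoint balls of radius $r/2$, so one of these has mass at most $1/k$. Thus $I_\delta(S,\mu)\ge\frac r2w(\frac{\log k}n)$, and

$$I_{\delta/k}(S,\mu)\le I_\delta(S,\mu)+8r\,w\Big(\frac{\log k}n\Big)\le17I_\delta(S,\mu)\le102\,\Gamma(S).$$

Every center used at scale $r$ in a comparison with $f_0$ belongs to $N_r\cap B(f_0,2r)$. Each such center has $k_{r,c}\ge|N_r\cap B(f_0,2r)|$. Their failure levels therefore sum to at most $\delta$.

Let $O_r$ be the sum of their overshoots. For a universal $C_2$,

$$|\widehat D(f,f_0)-D_f|\le C_2L\Gamma(S)+O_r,\qquad \mathbb EO_r\le C_2L\delta\,r\,w(1/n). \tag{B.1}$$

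### B.3 Summing over scales

Put $\varepsilon=\mathcal E_{f_0}(CL)$ and $G(r)=\max\{\varepsilon,\lambda(8r)^m\}$. By the definition of $\varepsilon$,

$$CL\Gamma(S)\le G(r)\quad\text{whenever }f_0\in S\text{ and }\mathrm{diam}\,S\le8r. \tag{B.2}$$

At an occupied scale, apply (B.2) to $\{f,f_0\}$. This set has $\Gamma\ge\frac r2w(1/n)$, so $Lr\,w(1/n)/G(r)\le2/C$.

The function $r/G(r)$ is proportional to $r$ on one interval and to $r^{1-m}$ on its complement. Its sum over occupied scales is thus at most $\kappa_m=2+(1-2^{1-m})^{-1}$ times its maximum over those scales. Hence

$$\mathbb E\sum_{r\text{ occupied}}\frac{O_r}{G(r)}\le\frac{2C_2\kappa_m\delta}C .$$

By Markov's inequality, with probability at least $1-\delta$, we have $O_r\le2C_2\kappa_mG(r)/C$ at all occupied scales.

Take $C=4\cdot16^mC_2(1+2\kappa_m)$. Since $8r<16d(f,f_0)$, (B.1) and (B.2) give, for every $f$,

$$|\widehat D(f,f_0)-D_f|\le\tfrac14\max\{\varepsilon,\lambda d(f,f_0)^m\}\le\tfrac14(\varepsilon+D_f+\zeta).$$

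### B.4 Closing the fixed point

Antisymmetry and $D_f\ge-\zeta$ imply $\max_g\widehat D(f_0,g)\le\varepsilon/4+\zeta$. By the definition of $\widehat f$,

$$\tfrac34D_{\widehat f}-\tfrac14(\varepsilon+\zeta)\le\widehat D(\widehat f,f_0)\le\varepsilon/4+\zeta .$$

Thus $D_{\widehat f}\le\varepsilon+2\zeta$, which proves (a).

For (b), let $f_0$ be a net point nearest to $f^\star$. Then $\Delta_{f_0}\le L\tau$, and $d(f,f_0)\le2d(f,f^\star)$ for every net point $f$. Part (a) applies with growth constant $2^{-m}\lambda$ and $\zeta=L\tau$. Its critical value is at most $\mathcal E(2^mCL)$. Add $\Delta_{f_0}$ and enlarge $C$. ∎

## C Minimax Lower Bounds

The problem is homogeneous in $(L,\lambda)$, so we take $L=73$. Fix $S$ as in Theorem 3.2, and put $D=\mathrm{diam}\,S$.

### C.1 Extracting a tree

A *separated tree* is a finite rooted tree whose leaves are distinct points of $S$. Write $S_u$ for the set of leaves below $u$. Each internal node $u$ has $k_u\ge2$ children and a radius $\rho_u>0$, subject to three conditions:

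1. Distinct children $v,v'$ satisfy $d(S_v,S_{v'})\ge\rho_u$.
2. $\mathrm{diam}\,S_u\le32\rho_u$.
3. Each internal child $v$ has $\rho_v\le\rho_u/8$.

The *value* of the tree is the minimum, over root-to-leaf paths, of $\sum_u\rho_uw(\frac{\log k_u}n)$. A single leaf has value zero.

**Lemma C.1.** *There is a separated tree whose value $V$ satisfies, for a universal $C_3$,*

$$\Gamma(S)\le C_3\max\Big\{D\,w\Big(\frac{\log(1/\delta)}n\Big),\,V\Big\}.$$

*Proof.* Put $r_j=8^{-j}D$. For nonempty $E\subseteq S$, let $V_j(E)$ be the largest value of a separated tree with leaves in $E$ and radii in $\{r_i/2:i\ge j\}$. By condition 2, there are only finitely many such trees. Set $V=V_1(S)$.

We construct nested partitions $\mathcal A_j$ whose cells have diameter at most $2r_j$, starting with $\mathcal A_0=\{S\}$. To split $E\in\mathcal A_{j-1}$, put $E_1=E$. While $E_i$ is nonempty, choose $t_i\in E_i$ to maximize

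$$V_{j+2}\big(E_i\cap B(t_i,2r_{j+1})\big).$$

Make $E_i\cap B(t_i,r_j)$ a cell with label $i$, and remove it to obtain $E_{i+1}$.

Fix $f\in S$. Let $A_j$ be its cell at level $j$, let $i_j$ be the label of that cell, and put $v_j=V_j(A_{j-1})$. In the splitting of $A_{j-1}$, we have $A_{j+1}\subseteq E_l\cap B(f,2r_{j+1})$ for every $l\le i_j$. By the greedy choice, each set $E_l\cap B(t_l,2r_{j+1})$ with $l\le i_j$ has $V_{j+2}$ at least $v_{j+2}$.

These sets are separated by at least $r_j/2$, and their union has diameter at most $16r_j$. Joining their trees at a root of radius $r_j/2$ gives

$$v_j\ge\frac{r_j}2\,w\Big(\frac{\log i_j}n\Big)+v_{j+2}.$$

For $i_j=1$, this inequality follows from monotonicity instead. Summing over $j$ gives

$$\sum_{j\ge1}r_j\,w\Big(\frac{\log i_j}n\Big)\le2(v_1+v_2)\le4V. \tag{C.1}$$

Define $\mu$ by dividing the mass of each cell among its subcells in proportion to $i^{-2}$. The cells eventually become singletons, and $\mu(A_j)\ge\prod_{l\le j}(2i_l^2)^{-1}$. Also $A_j\subseteq B(f,r)$ for $r\ge2r_j$. By subadditivity, the integral at $f$ is at most

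$$\sum_{j\ge1}16r_j\Big[w\Big(\frac{\log(1/\delta)}n\Big)+j\,w\Big(\frac{\log2}n\Big)+2\sum_{l\le j}w\Big(\frac{\log i_l}n\Big)\Big].$$

Exchange the two sums and use (C.1). ∎

### C.2 A family of losses on the whole space

Fix a separated tree with leaf set $S_0$. For a child $v$ of $u$, put $\bar\rho_v=\rho_u$ and

$$b_v(f)=\min\big\{1,\ (2-4d(f,S_v)/\rho_u)_+\big\},\qquad f\in\mathcal F .$$

The function $\bar\rho_vb_v$ is 4-Lipschitz. Two sibling functions cannot both be positive. If $b_v(f)>0$, then the function of every non-root strict ancestor of $v$ equals one at $f$. Thus the nodes that are positive at $f$ form a path. At a leaf $s$, we have $b_v(s)=\mathbf 1\{s\in S_v\}$.

We claim that

$$\sum_v\bar\rho_v|b_v(f)-b_v(g)|\le24\,d(f,g). \tag{C.2}$$

List the nodes with $b_v(f)>b_v(g)$ from top to bottom as $v_1,v_2,\dots$. Each contributes at most $4d(f,g)$. If there are at least three, then $b_{v_2}(f)=1$ and $b_{v_2}(g)=0$, so $\bar\rho_{v_2}\le4d(f,g)$. By condition 3, the terms from $v_2$ onward then sum to at most $8d(f,g)$. These nodes therefore contribute at most $12d(f,g)$ in all. Exchanging $f$ and $g$ proves (C.2).

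At every internal node $u$, designate a child $\theta_u$. One observation consists of the following variables, independent across nodes:

- A pair $(Y_u,H_u)$ with $Y_u\ge0$, $\|Y_u\|\le1$ and $0\le H_u\le1/2$. Its law does not depend on $\theta$.
- Given this pair, independent signs $\xi_v$ for the children of $u$. The sign $\xi_{\theta_u}$ has mean $H_u$, and the others have mean zero.

Put $a_u=\rho_u\mathbb E[Y_uH_u]\le\rho_u$, and define

$$\ell_f=25\,d(f,S_0)+\sum_u\ \sum_{v\text{ child of }u}(a_u-\rho_uY_u\xi_v)\,b_v(f).$$

Call the resulting law $P_\theta$. By (C.2), it satisfies (2.1) with $L=25+48=73$.

The mean loss is nonnegative, and it vanishes at the leaf $f^\star$ reached by following designated children. Hence

$$\Delta_f=25\,d(f,S_0)+\sum_u\ \sum_{\substack{v\text{ child of }u\\ v\ne\theta_u}}a_u\,b_v(f).$$

In particular, the excess risk of a leaf is the sum of $a_u$ over the nodes where its path takes an undesignated child. If $s$ is a leaf nearest to $f$, then (C.2) gives

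$$\Delta_f\ge\Delta_s+d(f,s). \tag{C.3}$$

We may therefore assume that the learner outputs a leaf.

**Lemma C.2 (Growth).** *If $a_u\ge\lambda(64\rho_u)^m$ at every internal node, then every $P_\theta$ belongs to $\mathcal P$.*

*Proof.* Suppose that the path to a leaf $s$ separates from the path to $f^\star$ at $u$. Then $\Delta_s\ge a_u\ge2^m\lambda d(s,f^\star)^m$, by condition 2. By (3.2), $d(f,s)\ge2^{m-1}\lambda d(f,s)^m$. Combine these bounds with (C.3) and $(x+y)^m\le2^{m-1}(x^m+y^m)$. ∎

### C.3 Calibration

There is a universal $C_0$ such that

$$\tfrac12\big[(1+x)^p+(1-x)^p\big]\le1+C_0x^2\qquad(0\le x\le1/2,\ |p|\le31).$$

Put $c_0=\min\{1/2,C_0^{-1/2}\}$ and $c_1=c_0/2$. Given $h_u>0$, take a pair $(Y_u,H')$ that is feasible in the definition of $w(h_u/n)$ and has $\mathbb E[Y_uH']=w(h_u/n)/2$. Set $H_u=c_0H'$. Then

$$a_u=c_1\rho_u\,w(h_u/n).$$

We reveal all the variables $Y,H,\xi$ to the learner. The likelihood of $\theta_u=v$, relative to unbiased signs, is

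$$\Lambda_v=\prod_{i=1}^n(1+H_{u,i}\xi_{v,i}).$$

For every $\theta$ and every child $v$ of $u$,

$$\mathbb E_\theta\Lambda_v^{\pm30}\le\exp(C_0n\,\mathbb EH_u^2)\le e^{h_u}. \tag{C.4}$$

When $v=\theta_u$, the bias of the sign raises the exponent by one, which is covered by $|p|\le31$.

Write $\varepsilon=73c\,\Gamma(S)$, so that $\varepsilon\ge\lambda D^m$. By Lemma C.1, one of the next two cases applies.

### C.4 The confidence obstruction

Suppose that $D\,w(\log(1/\delta)/n)\ge\Gamma(S)/C_3$. Use a tree with one internal node, of radius $D$, and two leaves at distance $D$. Take $h=\log(1/\delta)$.

The signal is $a\ge c_1\Gamma(S)/C_3$, which is at least $64^m\varepsilon$ when $c=c(m)$ is small. Lemma C.2 applies, and the wrong leaf costs at least $\varepsilon$.

By (C.4) and Jensen's inequality, the Kullback–Leibler divergence between the two samples is

$$\mathrm{KL}=\mathbb E_1\log\Lambda_1-\mathbb E_1\log\Lambda_2\le h/15 .$$

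The Bretagnolle–Huber inequality states that the larger error probability of any test is at least $\frac14e^{-\mathrm{KL}}$ (Tsybakov, 2009, Theorem 2.2). Here this is at least $\frac14\delta^{1/15}>\delta$.

### C.5 The multiscale obstruction

Suppose instead that the tree of Lemma C.1 has $V\ge\Gamma(S)/C_3$. Take $h_u=\log k_u$.

**Pruning.** Process the tree from the root downward. *Contract* an internal node $u$, by replacing its subtree with the subtree of one child, in either of two cases:

- (i) $a_u<\lambda(64\rho_u)^m$;
- (ii) $u$ has a retained ancestor, and the nearest one $u'$ satisfies $k_u<k_{u'}^2$.

Otherwise retain $u$ with all its $k_u$ branches. The result is a separated tree, and Lemma C.2 applies to it.

Consider the original path to a surviving leaf. All radii are at most $D$ and decrease geometrically. Nodes of type (i) therefore contribute at most $2c_1^{-1}64^m\varepsilon$ to its value sum. This is at most $V/2$ when $c$ is small.

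The nodes of type (ii) attached to a given $u'$ contribute at most $\sqrt2/7$ times the contribution of $u'$. Hence the pruned tree has value at least $V/4$. Along each of its paths,

$$\sum_ua_u\ge c_1V/4. \tag{C.5}$$

**Simultaneous uncertainty.** Draw the $\theta_u$ independently and uniformly. Given the data, they remain independent, and the posterior probability of $\theta_u=v$ is proportional to $\Lambda_v$.

Call $u$ *exposed* if some child has $\Lambda_v\notin[k_u^{-1/5},k_u^{1/5}]$. By (C.4) and Markov's inequality, this has probability at most $2k_u^{-4}\le k_u^{-3}$.

Branching numbers at least square at each step of the pruned tree. An internal node at depth $j$ therefore has $k_u\ge2^{2^j}$, and the product of its ancestors' branching numbers is at most $k_u$. A uniform random descent reaches it with probability at least $1/k_u$. So $\sum k_u^{-1}\le1$ over the internal nodes at each depth, and

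$$\sum_uk_u^{-3}\le\sum_{j\ge0}4^{-2^j}\le\frac13 .$$

With probability at least $2/3$, no node is exposed. On this event, every child of every node has posterior probability at most $k_u^{-3/5}\le2/3$.

**Adding the errors.** Condition on such data and on the learner's randomization. Let $A$ be the sum of $a_u$ along the path to the chosen leaf. Its excess risk lies in $[0,A]$ and has posterior mean at least $A/3$. It is therefore at least $A/6$ with posterior probability at least $1/5$.

By (C.5), $A/6\ge c_1\Gamma(S)/(24C_3)\ge\varepsilon$ when $c$ is small. Averaged over $\theta$, the probability of excess risk at least $\varepsilon$ is at least $2/15>\delta$. Some $\theta$ has at least this failure probability, which proves Theorem 3.2. ∎

## D Proofs for Primitive Verification

**Proposition 4.1.** Put $r_j=2^{-j}\mathrm{diam}\,S$. Let $\mu_j$ be uniform on a minimal $r_j$-net, and take $\mu=\sum_{j\ge1}2^{-j}\mu_j$. Then

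$$I_\delta(S,\mu)\le\sum_{j\ge1}r_j\Big[w\Big(\frac{\log(N(S,r_j)/\delta)}n\Big)+j\,w(1/n)\Big].$$

This is at most a constant times the stated integral. For the lower bound, one of the $k$ disjoint balls of radius $r/2$ has mass at most $1/k$. ∎

**Corollary 4.2.** Let $D=\mathrm{diam}\,S$ and $w_0=w((\kappa+\log(1/\delta))/n)$. Proposition 4.1 and Lemma 2.2 give

$$\Gamma(S)\lesssim w_0\int_0^D\sqrt{\log(3D/r)}\,dr\lesssim Dw_0 .$$

Every set that qualifies in $\mathcal E(CL)$ therefore has $\lambda D^{m-1}\lesssim_mLw_0$. Substitute this into the bound on $L\Gamma(S)$. ∎

**Corollary 4.3(a).** Since $N(S,r)\le N(\mathcal F,r/2)$,

$$\Gamma(S)\lesssim\int_0^D\min\{1,r^{-p}/n\}^\alpha dr .$$

If $p\alpha>1$, this is $O(n^{-1/p})$. If $p\alpha<1$, it is $O(n^{-\alpha}D^{1-p\alpha})$. Qualifying sets then have $D\lesssim r_n:=n^{-\alpha/(m-1+p\alpha)}$, so $\mathcal E(CL)\lesssim r_n^m=n^{-\beta}$.

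For the converse, fix $K$ such that $N(\mathcal F,Kr)\le N(\mathcal F,r)^{1/2}$ for all small $r$. By pigeonhole, some ball of radius $Kr$ contains at least $N(\mathcal F,r)^{1/2}$ points at mutual distances greater than $r$. This set has $\Gamma\gtrsim r\min\{1,r^{-p}/n\}^\alpha$.

Take $r$ to be a small constant times $r_n$ if $p\alpha<1$, and $r=n^{-1/p}$ if $p\alpha>1$. For large $n$, the set qualifies in $\mathcal E(cL)$ and gives the claimed order.

**(b)** Put $k_j=\lceil\exp(2^{j/\alpha})\rceil$ and $\mathcal F_1=\prod_{j\ge1}\{1,\dots,k_j\}$. Two sequences are at distance $2^{-j}$ if they first differ at $j$. Let $\mathcal F_2$ consist of the sequences with at most one entry different from 1. Both spaces are compact, with entropy of order $r^{-1/\alpha}$.

For $\mathcal F_1$, Proposition 4.1 gives the upper bound. For the lower bound, let $S$ contain the sequences equal to 1 outside $[j_0,j_1]$, where $2^{-j_0}\asymp n^{-\alpha/m}$ and $2^{-j_1}\asymp n^{-\alpha}$. Given $\mu$, choose the coordinates of $f$ successively so as to retain the least mass. Then $\mu(B(f,r))\le1/k_j$ for $r<2^{-j}$ and $j_0\le j\le j_1$. Each scale contributes order $n^{-\alpha}$, so $\Gamma(S)\gtrsim n^{-\alpha}\log n$. This set qualifies for large $n$.

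For $\mathcal F_2$, call the index of the exceptional entry the level of a point, and give the constant sequence level infinity. Given a finite $S$, put mass $1/2$ on a point of deepest level. Spread mass $2^{-j-1}$ over its points of each occurring level $j$, and place any remainder arbitrarily. A point of level $j$ has ball mass at least $1/2$ for $r\ge2^{-j}$, and at least $2^{-j-1}/k_j$ otherwise. Thus $\Gamma(S)\lesssim n^{-\alpha}$. The points of level $j_1$ give the matching lower bound.

**(c)** Sufficiency follows from subadditivity and Corollary 3.3. For necessity, average any $\mu$ on $S$ with the uniform measure to obtain $\mu'$. Once $n\ge\log(2|S|)$, every ball $B$ centered in $S$ satisfies

$$\log\frac1{\mu'(B)}\le\min\Big\{n,\log\frac1{\delta\mu(B)}\Big\}.$$

The infimum in (c) for this $S$ is therefore at most $n^\alpha\Gamma(S)\lesssim n^\alpha\mathfrak R/L$. ∎

## E Proofs for Vector Quantization

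**Corollary 5.1.** A set of codebooks with diameter $D$ has representatives in a Euclidean ball of radius $D$ in $\mathbb R^{kd_0}$. The volume bound gives $N(S,r)\le(3D/r)^{kd_0}$. Apply Theorem 3.1(b) and Corollary 4.2. ∎

**Theorem 5.2.** Write $X=\sigma ae_1+sW$, with $\sigma$ a random sign and $W$ a standard Student vector. Put $r=d_{\rm perm}(C,C^\circ)$ and $\Delta(C)=P(\ell_C-\ell_{C^\circ})$. We use two facts from Anonymous (2027):

- $|c_a-a|\le s\mathbb E|W|$ (Lemma H.8).
- For a universal $\kappa_0\in(0,1]$ and all sufficiently large $a/s$, we have $\Delta(C)\ge r^2/4$ whenever $r\le\kappa_0c_a$ (Theorem 5.4 with the radius (G.26), and Proposition H.11).

It remains to treat $r>\kappa_0c_a$. Let $X_0=\sigma c_ae_1$, so that $\mathbb E|X-X_0|\le2s\mathbb E|W|$. The function $\ell_C(x)-|x|^2$ is $2\rho$-Lipschitz, and $\ell_{C^\circ}(X_0)=0$. Hence

$$\Delta(C)\ge\mathbb E\ell_C(X_0)-8\rho s\,\mathbb E|W| .$$

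If the two atoms of $X_0$ use different centers of $C$, then $\mathbb E\ell_C(X_0)\ge r^2/2$. If they use the same center, it is at least $c_a^2$. For large $a/s$, it follows that

$$\Delta(C)\ge\kappa_0^2c_a^2/4\ge\kappa_0^2r^2/128,$$

since $r^2\le8\rho^2=32c_a^2$. Quadratic growth thus holds on all of $\mathcal C_\rho$ with a universal constant.

Finally, $\mathbb P(|W|>u)\lesssim_{\nu,d_0}u^{-\nu}$, so $L\lesssim_{\nu,d_0}a$ in the weak-$L^\nu$ norm. Apply Corollary 5.1 and Lemma 2.2. The discretization term is $O_{\nu,d_0}(a^2/n)$ and is absorbed. ∎

## F Proof of Proposition 6.1

Both parts use one experiment. Choose $\theta$ uniformly from $M\ge16$ indices. An observation has $U_\theta=1$ and independent $U_s\sim\mathrm{Bernoulli}(\eta)$ for $s\ne\theta$.

After $t$ observations, the posterior is uniform on the indices that have always shown 1. If $\eta^t\ge M^{-1/2}$, there are at least two such indices with probability at least $1-e^{-(M-1)/\sqrt M}\ge1/2$. Every guess is then wrong with probability at least $1/4$.

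**(a)** Put $\eta=1/\log M$ and $p=\log M/(8n\log\log M)$. Let $\ell_f=-p^{-1/q}RU_f$, where $R$ is an independent Bernoulli$(p)$ variable. Condition (2.1) holds for the metric in which $\theta$ is at distance 1 from every other point and all remaining distances equal $(2\eta)^{1/q}$.

For this metric, Proposition 4.1 and $\alpha\le1/q$ give

$$\Gamma(S)\lesssim n^{-\alpha}\big(1+\eta^{1/q}\log^\alpha M\big)\lesssim n^{-\alpha}.$$

With probability at least $3/4$, at most $4np$ observations have $R=1$. Since $\eta^{4np}=M^{-1/2}$, a learner for the union of the models misses $\theta$ with probability at least $3/16$. It then incurs excess risk $(1-\eta)p^\alpha$.

**(b)** Take $M\ge N(\mathcal F,r)$ points at mutual distances greater than $r$. Their bumps $b_s(f)=(1-2d(f,s)/r)_+$ are positive on disjoint sets. Put

$$\eta=M^{-1/(2n)},\qquad G=r\eta^{-1/q}/8,\qquad \ell_f=-G\sum_sU_sb_s(f).$$

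An increment involves at most two bumps, and $\|U_s-\mathbb EU_s\|_q\le2\eta^{1/q}$. Centered increments therefore have norm at most $d(f,g)$.

The risk is minimized at $\theta$. With probability at least $1/4$, the learner outputs a point where $b_\theta=0$ and incurs excess risk at least

$$(1-\eta)\,r\,M^{1/(2nq)}/8 .$$

By the entropy assumption, this tends to infinity along a sequence $r\to0$. ∎
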